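# The Price of Data-dependent Centers: Tight Bounds for the Set Covering Machine on a Hemisphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

The set covering machine combines balls whose centers are training examples. We determine the cost of this restriction when the target is itself one ball, namely a hemisphere of the uniformly distributed unit sphere in $\mathbb R^d$. For Euclidean balls, $m\le e^{c_0d}$ examples and at most $k\le m$ centers, the expected error of the best machine has order $\min\{1,\sqrt{d/(\ln(2k)\ln m)}\}$. Hence $\exp(\Theta(\sqrt d))$ examples are necessary and sufficient for a small constant error. The lower bound is unconditional and does not depend on the training algorithm. It also holds for decision lists of balls of any length and for condensed nearest-neighbor rules, and a similar bound holds for conjunctions of data-dependent half-spaces. With a suitable penalty and stopping point, the original greedy algorithm attains the same exponent $\sqrt d$. In contrast, a majority vote of data-dependent balls needs only $O(d)$ examples.

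**Keywords:** Set Covering Machines, Data-dependent Features, Decision Lists, Lower Bounds, Nearest-neighbor Condensing, Anti-concentration.

## 1. Introduction

The set covering machine (SCM) of Marchand and Shawe-Taylor (2002) rests on two design decisions. Its classifier is a conjunction or a disjunction, which makes training a covering problem. Its features are balls centered on training examples, which makes the classifier a sample compression scheme. The resulting guarantees are conditional. If a few such balls fit the data, the greedy algorithm **BuildSCM** finds a small cover, and a small cover generalizes. (For a correction of the original risk bound, see Hussain et al., 2007.) We ask how many examples must be drawn before any accurate machine can be assembled from them.

Unfavorable point sets are known. Marchand and Shawe-Taylor observed that examples crowded around a circle can force a large cover. Gottlieb et al. (2023) gave planar sets that need linearly many balls but only two nearest-neighbor prototypes. These constructions place the points adversarially, and they leave open what happens on a benign distribution as the dimension grows. They also leave open the value of three extensions proposed at the end of the SCM paper: half-spaces built from triples of examples, decision lists, and linear threshold functions of balls. The first two were developed by Marchand et al. (2003) and by Marchand and Sokolova (2005).

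We address these questions for uniform inputs on the sphere, labeled without noise by a hemisphere. Section 2 shows that a majority vote of data-dependent balls learns this target from $O(d)$ examples. Section 5 shows that, with high probability, *every* decision list of Euclidean balls using $k$ of the $m\le e^{c_0d}$ examples as centers has error at least

$$\frac{1}{2+C\sqrt{\ln(2k)\ln m/d}}.$$

With polynomially many examples, all these classifiers are therefore within $O(\ln d/\sqrt d)$ of random guessing. No better search procedure, risk bound or model-selection rule can change this. The same bound covers nearest-neighbor rules on any subset of the sample, with any labels and weights, including those of Hart (1968), Hanneke et al. (2021) and Gottlieb et al. (2023). Conjunctions of half-spaces built from triples also need $\exp(\Omega(\sqrt d))$ examples. Section 6 matches the bound for balls, up to a constant factor, by a plain disjunction, and then analyzes **BuildSCM** itself.

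The main tool, proved in Section 4, says that the output distribution of a decision list is insensitive to small shifts of its thresholds. For conjunctions under Gaussian measure, this follows from Nazarov's $O(\sqrt{\ln k})$ bound on the surface area of a polytope with $k$ facets (Nazarov, 2003; Klivans et al., 2008; see also Chernozhukov et al., 2015). We borrow his idea of moving boundary points outward to disjoint locations. A decision list, however, can have arbitrarily large surface area even with one center. The closest result we know beyond polytopes is due to Belloni et al. (2024), who bound the probability of a near tie between two Gaussian maxima under a pairwise correlation condition. Their ties lie along straight lines. Ours lie along arbitrary monotone curves, and the output depends on the value of the winning variable as well as its identity.

The upper bound adapts the random constructions of Talagrand (1996) and Nazarov (2003). These also give $\exp(O(\sqrt d))$-size approximations of majority by DNF formulas (O'Donnell and Wimmer, 2007) and of a ball by half-spaces under Gaussian measure (De et al., 2023). In those problems the target has no small exact representation. Here it has a representation of size one, and the whole cost comes from taking the centers from the data.

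## 2. A Hemisphere as the Target

Let the input $x$ be uniform on the unit sphere $S^{d-1}\subset\mathbb R^d$, and fix a unit vector $u$. We call $t=\langle u,x\rangle$ the *height* of $x$. The label is 1 if $t>0$ and 0 otherwise, and $\mathrm{er}(f)$ is the probability that $f$ misclassifies $x$. The training examples $x_1,\dots,x_m$ are independent, with heights $t_i$ and labels $y_i$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Except in Proposition 1, we assume

$$4\le m\le e^{c_0d},\tag{1}$$

where $c_0$ is a sufficiently small absolute constant. In particular $d$ is large. We write

$$\lambda(k)=\sqrt{\frac{\ln(2k)\,\ln m}{d}}.$$

The *data-dependent ball* with center $x_i$ and radius $\rho\ge0$ is the feature that outputs $y_i$ if $\|x-x_i\|\le\rho$ and $1-y_i$ otherwise. On the sphere, it compares $\langle x,x_i\rangle$ with a threshold. The metric induced by a Gaussian kernel gives the same features.

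We need some standard facts. Let $\xi$ be uniform on $S^{n-1}$ with $n\ge20$, and let $w$ be a unit vector. Then $\langle\xi,w\rangle$ has density $K_n(1-v^2)^{(n-3)/2}$, where $\sqrt n/4\le K_n\le\sqrt n$. Its tail $H_n(\theta)=P(\langle\xi,w\rangle\ge\theta)$ satisfies

$$H_n(\theta)\le e^{-n\theta^2/2}\quad(\theta\ge0),\qquad H_n(\theta)\ge\tfrac1{30}e^{-2n\theta^2}\quad(0\le\theta\le\tfrac14),\tag{2}$$

$$H_n(\theta+\theta')\le e^{-n\theta\theta'/2}H_n(\theta)\quad(\theta,\theta'\ge0).\tag{3}$$

The first inequality is the usual cap bound (Ball, 1997). The second follows by integrating the density over $[\theta,\theta+n^{-1/2}]$. The third follows from $1-(v+\theta')^2\le(1-v^2)(1-2\theta\theta')$ for $\theta\le v\le1$.

The task is easy for other methods. A hard-margin linear support vector machine has expected error $O(d/m)$ by the leave-one-out bound (Vapnik, 1998). Data-dependent balls also suffice if they are allowed to vote.

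**Proposition 1** *For $d\ge20$, the majority vote of the $m$ data-dependent balls of radius $\sqrt2$ has expected error at most $4\sqrt{d/m}$.*

**Proof** Fix $x$ of height $t$. The $i$th feature outputs 1 when $\langle x,x_i\rangle$ and $\langle u,x_i\rangle$ have the same sign. By the random hyperplane identity (Goemans and Williamson, 1995), this has probability $1/2+\arcsin(t)/\pi$. By Hoeffding's inequality, the vote is wrong or tied with probability at most $\exp(-2mt^2/\pi^2)$. Integrate against the density of $t$, which is at most $\sqrt d$. ■

## 3. Decision Lists of Balls

We prove the lower bound for a class that contains all the conjunctions and disjunctions available to the SCM.

**Definition 2** *A* decision list of balls *is a finite sequence of rules followed by a default output. Each rule has an arbitrary output bit and tests whether $x$ is inside, or outside, a Euclidean ball of any radius centered at a training example. The first rule whose test succeeds gives the output.*

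A center may be used any number of times. Only the number of distinct centers will enter the bound. It is convenient to separate the list from the geometry.

**Definition 3** *A* threshold list *$F:\mathbb R^k\to\{0,1\}$ is a finite decision list whose tests have the form $z_i\ge\theta$ or $-z_i\ge\theta$. Its default is written as a last test $z_1\ge-\infty$. The* deciding variable *at $z$ is the variable in the first successful test. The point $z$ is* $\eta$-stable *if all $z'$ with $\|z'-z\|_\infty\le\eta$ have the same deciding variable.*

Replacing strict inequalities by weak ones affects only sets of probability zero in what follows.

Our proofs move points on the sphere. Let $V\subset\mathbb R^n$ be a subspace of dimension $j\in\{1,2\}$. A uniform point of $S^{n-1}$ decomposes as

$$\xi=\xi_V+\sqrt{1-\|\xi_V\|^2}\,\omega .$$

Here $\omega$ is uniform on the unit sphere of $V^\perp$ and independent of $\xi_V$. The density of $\xi_V$ is proportional to $(1-\|\xi_V\|^2)^{(n-j-2)/2}$, with constant $(n-2)/(2\pi)$ when $j=2$.

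For $h\in V$, the *slide* $\sigma_h$ replaces $\xi_V$ by $\xi_V+h$ and keeps $\omega$. We use it only where $\|\xi_V\|+\|h\|\le1/2$. It is injective, and for $w\in V$ it adds exactly $\langle h,w\rangle$ to $\langle\xi,w\rangle$. For any unit vector $w$, and any measurable set $A$ in this region,

$$|\langle\sigma_h\xi-\xi,w\rangle|\le|\langle h,w\rangle|+2\|h\|(\|\xi_V\|+\|h\|),\tag{4}$$

$$P(\sigma_hA)\ge\mathbb E\Big[\mathbf 1_A\exp\big(-2n\|h\|(\|\xi_V\|+\|h\|)\big)\Big].\tag{5}$$

Indeed, for $\|v\|\le1/2$, the gradients of $\sqrt{1-\|v\|^2}$ and of the log-density have norms at most $2\|v\|$ and $2n\|v\|$, respectively.

## 4. Stability Under Shifts of the Thresholds

In this section $\xi$ is uniform on $S^{n-1}$, the unit vectors $w_1,\dots,w_k$ are fixed, and $Z_i=\langle\xi,w_i\rangle$. We assume $\ln(2k)\le c_1n$ for a small absolute constant $c_1$, and set

$$\Lambda=\sqrt{n\ln(2k)},\qquad\Delta=1/\Lambda,\qquad R=4\sqrt{\ln(2k)/n}.$$

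Thus $n\Delta R=4$ and $n\Delta^2\le1/\ln2$. We take $c_1$ small enough that $n\ge20$, $2R+3\Delta\le1/100$, and, by (2),

$$P(\|Z\|_\infty>1/8)\le2ke^{-n/128}\le e^{-n/256}.\tag{6}$$

The vectors are *separated* if $|\langle w_i,w_j\rangle|\le1/100$ for all $i\ne j$. Since $k$ may be exponential in $n$, separated vectors need not be linearly independent.

The output of a list can change under very small perturbations. We first show that its deciding variable seldom does.

**Lemma 4** *If the vectors are separated, then for every threshold list and every $\eta>0$,*
$$P(Z\text{ is not }\eta\text{-stable})\le C\eta\Lambda .$$

**Proof** We may assume $\eta\le\Delta/4$. A *signed index* $a=(i,\pm)$ has vector $w_a=\pm w_i$ and value $Z_a=\pm Z_i$. Let $\theta_a(r)$ be the smallest threshold used with $a$ in the first $r$ rules, or $+\infty$ if there is none. The *excess* $e_a(r)=Z_a-\theta_a(r)$ is nondecreasing in $r$.

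Let $\tau$ be the first position at which some excess is at least $\eta$. A rule changes only one excess, so exactly one signed index $a$ has $e_a(\tau)\ge\eta$. Rule $\tau$ then succeeds throughout the cube of radius $\eta$ around $Z$. If every signed index $b$ on a different variable has $e_b(\tau)<-\eta$, no earlier rule on a different variable succeeds in that cube, and $Z$ is stable.

Hence instability implies one of the events
$$E_{ab}=\{e_a(\tau)\ge\eta,\ \ e_b(\tau)\in[-\eta,\eta)\},$$
where $a$ and $b$ belong to different variables.

On $E_{ab}$, the position $\tau$ is the first $r$ with $Z_a-\theta_a(r)\ge\eta$. This is a nonincreasing function of $Z_a$ alone. Therefore $\theta_b(\tau)=g(Z_a)$ for a nondecreasing function $g$ determined by $a$, $b$ and the list, and

$$Z_b-g(Z_a)\in[-\eta,\eta)\quad\text{on }E_{ab}.\tag{7}$$

*Large coordinates.* By separation, the density of $(Z_a,Z_b)$ at $(v,v')$ is at most $n\exp(-n(v^2+v'^2)/4)$. Where $\max(|v|,|v'|)>R$, this is at most $n(2k)^{-2}e^{-nv^2/8}$. Integrate over the region (7) and sum over the at most $(2k)^2$ pairs. The result is at most $C\eta\sqrt n$. It remains to treat
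$$E'_{ab}=E_{ab}\cap\{|Z_a|,|Z_b|\le R\}.$$

*Making copies.* Let $V=\mathrm{span}(w_a,w_b)$. For each integer $0\le j\le\Delta/(2\eta)$, define $h_j\in V$ by

$$\langle h_j,w_a\rangle=2\Delta-2\eta j,\qquad\langle h_j,w_b\rangle=\Delta+2\eta j.$$

Both numbers lie in $[\Delta,2\Delta]$. By separation, $\|h_j\|\le3\Delta$, and the coefficients of $h_j$ in the basis $w_a,w_b$ have absolute value at most $3\Delta$. Also $\|\xi_V\|\le2R$ on $E'_{ab}$. So (5) gives

$$P(\sigma_{h_j}E'_{ab})\ge e^{-6n\Delta(2R+3\Delta)}P(E'_{ab})\ge e^{-75}P(E'_{ab}).\tag{8}$$

By (4), the slide changes each of the other $k-2$ variables by at most $6\Delta/100+6\Delta/100<\Delta/4$.

*Counting overlaps.* We claim that a point $\xi'$ lies in $\sigma_{h_j}E'_{ab}$ for at most two triples $(a,b,j)$. Suppose $\xi'=\sigma_{h_j}\xi$ with $\xi\in E'_{ab}$, and let $\tau$ be the position associated with $\xi$. Consider the excesses of $\xi'$ at position $\tau$. Those of $a$ and $b$ are at least $\Delta-\eta\ge3\Delta/4$. Those of their opposites have decreased, and so are below $\eta$. All others are below $\eta+\Delta/4\le\Delta/2$.

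Let $A_r$ be the set of signed indices whose excess at $\xi'$ and position $r$ is at least $\Delta/2$. These sets depend only on $\xi'$ and increase with $r$, so at most one distinct two-element set occurs among them. Since $A_\tau=\{a,b\}$, the point $\xi'$ determines the unordered pair $\{a,b\}$.

Now fix the order of the pair, and let $Z'$ be the coordinates of $\xi'$. Condition (7) for the preimage reads

$$Z'_b-\Delta-2\eta j-g(Z'_a-2\Delta+2\eta j)\in[-\eta,\eta).$$

Increasing $j$ lowers the left side by at least $2\eta$, so at most one $j$ qualifies. This proves the claim.

There are at least $\Delta/(2\eta)$ values of $j$. Summing (8) over all triples gives

$$\frac{\Delta}{2\eta}\,e^{-75}\sum_{a,b}P(E'_{ab})\le2,$$

which completes the proof. ■

At a stable point, shifting all the thresholds has the same effect as moving in one direction. This gives the inequality we need.

**Lemma 5** *Suppose that the vectors are separated. For every threshold list $F$ and every $\delta\in\mathbb R^k$,*

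$$\big|P(F(Z+\delta)=1)-P(F(Z)=1)\big|\le C\|\delta\|_\infty\Lambda+e^{-n/256}.\tag{9}$$

**Proof** Put $\eta=\|\delta\|_\infty$. We may assume $0<\eta\le\Delta$. Let $G_i$ be the event that $Z$ is $\eta$-stable with deciding variable $i$ and that $|Z_i|\le1/8$. On $G_i$, the restriction of $F$ to the cube of radius $\eta$ around $Z$ depends only on coordinate $i$.

Apply to $G_i$ the slide with $V=\mathrm{span}(w_i)$ and $h=\delta_iw_i$, and let $Z'$ be the new coordinates. Then $Z'_i=Z_i+\delta_i$, and (4) gives $\|Z'-Z\|_\infty\le\eta$. Hence $F(Z')=F(Z+\delta)$. The deciding variable at $Z'$ is still $i$, so the images of the different $G_i$ are disjoint.

Using (5) on the sets $G_i\cap\{F(Z+\delta)=1\}$, together with $e^{-v}\ge1-v$, we get

$$P(F(Z)=1)\ge P(F(Z+\delta)=1)-P\Big(\xi\notin\bigcup_iG_i\Big)-2n\eta\,(\mathbb E\|Z\|_\infty+\eta).$$

The second term is bounded by Lemma 4 and (6). By (2) and a union bound, $\mathbb E\|Z\|_\infty\le C\sqrt{\ln(2k)/n}$, so the last term is at most $C\eta\Lambda$. The reverse inequality follows by considering $1-F$. ■

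For disjunctions, separation is unnecessary. The next lemma is a spherical form of Nazarov's inequality, which we prove for completeness.

**Lemma 6** *If $F(z)=\bigvee_{i=1}^k[z_i\ge\theta_i]$, then (9) holds for arbitrary unit vectors $w_i$.*

**Proof** Again assume $0<\eta=\|\delta\|_\infty\le\Delta$. By (6), it suffices to bound the probability that $F(Z+\delta)\ne F(Z)$ and $\|Z\|_\infty\le1/8$. This event is empty if some $\theta_i<-1/4$, and tests with $\theta_i>1/4$ do not affect it. So assume $|\theta_i|\le1/4$ for all $i$.

Let $\phi_i=\arcsin Z_i$ and $M=\max_i(\phi_i-\arcsin\theta_i)$. On the event in question, $M\in[-2\eta,2\eta)$. Let $E_i$ be the event that $M$ lies in this interval and $i$ is the least index attaining the maximum.

The density of $\phi_i$ is $K_n\cos^{n-2}\phi$, which is at most $\sqrt n/(2k)$ for $|\phi|>R$. Thus the events $E_i\cap\{|\phi_i|>R\}$ have total probability at most $2\eta\sqrt n$.

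Move each remaining point of $E_i$ along the great circle toward $w_i$ by the angle $4\eta j$, for each integer $0\le j\le\Delta/(4\eta)$. This raises $\phi_i$ by exactly $4\eta j$. By the triangle inequality, it raises every other $\phi_l$ by at most that amount. So $M$ increases by $4\eta j$ and $i$ remains the least maximizer.

The images for different pairs $(i,j)$ are therefore disjoint. Each move multiplies probability by at least $e^{-2n\Delta(R+\Delta)}\ge e^{-11}$. Hence the remaining parts of the $E_i$ have total probability at most $4e^{11}\eta/\Delta$. ■

## 5. Lower Bounds on the Generalization Error

Reflection in the equator changes the label of a point, but it barely changes the inner product with a vector of small height. We now combine this observation with (9). From here on $n=d-1$, and we identify $u^\perp$ with $\mathbb R^n$.

**Lemma 7** *Let $d$ be sufficiently large, $\ln(2k)\le c_1n$, and $d^{-1/2}\le\alpha\le1/2$. For $i\le k$, let $v_i=\alpha_iu+\sqrt{1-\alpha_i^2}\,w_i$, where $|\alpha_i|\le\alpha$ and $w_i\in u^\perp$ is a unit vector. Suppose that one of the following holds:*

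1. *$f$ is a threshold list in the variables $\langle x,v_i\rangle$, and the $w_i$ are separated;*
2. *$f(x)=\bigvee_{i=1}^k[\langle x,v_i\rangle\ge\theta_i]$.*

*Then $\mathrm{er}(f)\ge1/(2+C\mu)$, where $\mu=\alpha\sqrt{\ln(2k)}$.*

**Proof** Write $x=tu+\sqrt{1-t^2}\,\xi$, with $\xi$ uniform on $S^{n-1}$ and independent of $t$. Then

$$\langle x,v_i\rangle=\sqrt{(1-t^2)(1-\alpha_i^2)}\,\big(Z_i+\delta_i(t)\big),\qquad\delta_i(t)=\frac{t\alpha_i}{\sqrt{(1-t^2)(1-\alpha_i^2)}}.$$

Fix $0\le t\le1/2$. The scale factors at heights $t$ and $-t$ agree. So there is a function $F$, of the same type as $f$, such that $f=F(Z)$ at height $-t$ and $f=F(Z+2\delta(t))$ at height $t$. Moreover $\|2\delta(t)\|_\infty\le3t\alpha$.

Let $\psi(t)$ be the conditional probability that $f=1$ at height $t$. Lemma 5 or Lemma 6 gives

$$\psi(t)-\psi(-t)\le A\mu\sqrt d\,t+e^{-n/256}$$

for an absolute constant $A$. Put $T=\sqrt d\,|t|$. Since $P(|t|>1/2)\le2e^{-d/8}$,

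$$\mathrm{er}(f)=\tfrac12\mathbb E\big[1-\psi(|t|)+\psi(-|t|)\big]\ge\tfrac12\mathbb E(1-A\mu T)_+-Ce^{-cd}.$$

Because $\mathbb ET^2=1$, the last expectation is at least $1-A\mu$. It is also at least $\frac12P(T\le1/(2A\mu))\ge c\min\{1,1/\mu\}$, since the density of $T$ is bounded below on $[0,1]$.

As $c/\sqrt d\le\mu\le\sqrt d$, the exponentially small term can be absorbed in both estimates. We obtain

$$\mathrm{er}(f)\ge\tfrac12-A'\mu\qquad\text{and}\qquad\mathrm{er}(f)\ge c\min\{1,1/\mu\}$$

for an absolute constant $A'$. If $A'\mu\le1/4$, the first bound is at least $1/(2+8A'\mu)$. Otherwise the second is at least $c/\mu$. ■

The following theorem holds for all lists at once. The list may thus be chosen with unlimited computation and with knowledge of $u$.

**Theorem 8** *Assume (1). With probability at least $1-3/m$ over the training set, for every $1\le k\le m$, every decision list $f$ of balls with at most $k$ distinct centers satisfies*

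$$\mathrm{er}(f)\ge\frac1{2+C\lambda(k)}.$$

**Proof** Write $x_i=t_iu+\sqrt{1-t_i^2}\,w_i$. The $w_i$ are independent and uniform on $S^{n-1}$. Put $\alpha=2\sqrt{\ln m/d}$. By (2), all $|t_i|\le\alpha$ except with probability $2/m$. The $w_i$ are separated except with probability $m^2e^{-n/20000}$, which is at most $1/m$ for small $c_0$. When both events hold, the first case of Lemma 7 applies to every choice of centers and every list. ■

Since the length of the list plays no role, we can pass to limits. A *prototype rule* selects $k$ training examples and gives each a label and a continuous strictly increasing function $g_i:[0,2]\to\mathbb R$. It outputs the label of the selected example that minimizes $g_i(\|x-x_i\|)$. This includes condensed nearest-neighbor rules with additive or multiplicative weights.

**Corollary 9** *On the event constructed in the proof of Theorem 8, the same bound holds for every prototype rule with at most $k$ prototypes.*

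**Proof** Choose a finite grid of mesh $\eta$ that covers the ranges of the $g_i$. Go through the grid values $v$ in increasing order. For each $v$, list the tests $g_i(\|x-x_i\|)\le v$ with their labels. This is a decision list of balls, and it agrees with the prototype rule whenever the two smallest scores differ by more than $\eta$.

Exact ties have probability zero, because the distances to two prototypes have a joint density and a tie confines them to the graph of a function. Let $\eta\to0$. ■

We turn to data-dependent half-spaces. The proposal of Marchand and Shawe-Taylor takes the normal vector from two examples and the threshold from a third. It is covered by the case $q=2$ below.

**Theorem 10** *Assume (1), $1\le q\le m$ and $q\ln m\le c_0d$. With probability at least $1-1/m$, the following holds for every $1\le k\le m^4$. If $f$ is a conjunction or disjunction of $k$ half-spaces of $\mathbb R^d$, each with an arbitrary threshold and a normal vector in the span of at most $q$ training examples, then*

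$$\mathrm{er}(f)\ge\frac1{2+C\sqrt q\,\lambda(k)}.$$

**Proof** The span of $q$ given examples is a uniformly random subspace. The projection of $u$ on it has the same length distribution as the projection of a uniform point on a fixed $q$-dimensional subspace. The unit sphere of that subspace has a $1/2$-net with at most $5^q$ points. So by (2), the length exceeds $\alpha$ with probability at most $5^qe^{-d\alpha^2/8}$.

Take $\alpha=6\sqrt{q\ln m/d}$. A union bound over at most $m^q$ spans gives failure probability at most $(5m^{-7/2})^q\le1/m$. Outside this event, every admissible unit normal has height at most $\alpha$ in absolute value. The second case of Lemma 7 then handles disjunctions. For a conjunction, apply it to $1-f$ and $-u$. ■

## 6. Upper Bounds for the Set Covering Machine

We now show that Theorem 8 has the right order. We use many small balls with unusually high centers. Each ball favors the positive side only slightly, but the expected number of balls containing a point changes exponentially with its height near the equator. We describe disjunctions; conjunctions follow by exchanging the labels.

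**Lemma 11** *Assume (1), $1\le p\le k\le m^{1/4}$, and that $\lambda=\lambda(k)$ exceeds a sufficiently large absolute constant. From the training set one can define sets $B_1,\dots,B_k$, each empty or a ball centered at a positive example, such that*

$$\mathbb E\,P\Big(t>0,\ x\notin\bigcup_iB_i\Big)\le\frac{C(1+\ln p)}\lambda,\qquad\mathbb E\sum_iP(t\le0,\ x\in B_i)\le\frac C{p\lambda}.$$

*Here $P$ refers to the test point and $\mathbb E$ to the training set.*

**Proof** By (1), $m\ge2k\ge e^{\lambda^2}$. So $k$ and $m$ are large, and any fixed negative power of either is $O(1/\lambda)$.

Let $\alpha=\sqrt{\ln m/(4d)}$. By (2), the expected number of examples of height at least $\alpha$ is at least $\sqrt m/30\ge2k$. By the Chernoff bound, there are fewer than $k$ with probability at most $e^{-\sqrt m/240}=O(1/\lambda)$. In that case let all $B_i$ be empty. Otherwise take the first $k$ such examples and renumber them $1,\dots,k$. Given all the heights, their directions $w_i$ are independent and uniform.

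Define $\zeta$ by $H_n(\zeta)=1/(pk)$. The first inequality of (2) gives $\zeta^2\le\ln m/n\le1/16$. The second then gives $\zeta^2\ge\ln(k/30)/(2n)\ge\ln(2k)/(4n)$. Consequently
$$\gamma:=n\zeta\alpha/8\ge c\lambda\sqrt d .$$

Let $B_i=\{x:\langle x,x_i\rangle\ge\zeta\sqrt{1-t_i^2}\}$. A fixed point $x=tu+\sqrt{1-t^2}\,\xi$ belongs to $B_i$ exactly when

$$\langle\xi,w_i\rangle\ge\frac{\zeta-t\beta_i}{\sqrt{1-t^2}},\qquad\text{where }\beta_i=\frac{t_i}{\sqrt{1-t_i^2}}\ge\alpha.\tag{10}$$

Given the heights, these $k$ events are independent.

If $t\le0$, the threshold in (10) is at least $\zeta+|t|\alpha$. By (3), each event has probability at most $e^{-\gamma|t|}/(pk)$. Summing over $i$ and integrating over $t$ gives at most $\sqrt d/(p\gamma)$. This proves the second claim.

If $0<t\le t_0:=\min\{\alpha/2,\zeta\}$, the threshold is at most $\zeta+t^2-t\alpha\le\zeta-t\alpha/2$. Apply (3) with $\theta=\zeta-t\alpha/2\ge\zeta/2$ and $\theta'=t\alpha/2$. Each event has probability at least $e^{\gamma t}/(pk)$, so all of them fail with probability at most

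$$\exp(-e^{\gamma t}/p)\le\min\{1,pe^{-\gamma t}\}.$$

Integrating over $t$ gives at most $\sqrt d\,(1+\ln p)/\gamma$. Finally, (2) gives $P(t>t_0)\le m^{-1/32}+(2k)^{-1/8}=O(1/\lambda)$. ■

**Theorem 12** *Assume (1) and $1\le k\le m$. Let $\mathcal F$ consist of the disjunctions of at most $k$ data-dependent balls, or the conjunctions of at most $k$ such balls, or the decision lists of balls with at most $k$ centers. In each case,*

$$c\min\{1,1/\lambda(k)\}\le\mathbb E\inf_{f\in\mathcal F}\mathrm{er}(f)\le C\min\{1,1/\lambda(k)\}.$$

*In particular, for $C/\sqrt d\le\varepsilon\le c$ and no limit on the number of balls, the smallest sample size for which this expectation is at most $\varepsilon$ is $\exp(\Theta(\sqrt d/\varepsilon))$.*

**Proof** The lower bound follows from Theorem 8, whose event has probability at least $1/4$.

For the upper bound, let $k'=\min\{k,\lfloor m^{1/4}\rfloor\}$, so that $\lambda(k')\ge\lambda(k)/3$. If $\lambda(k')$ is below the constant of Lemma 11, the bound is trivial. Otherwise apply that lemma with $k'$ and $p=1$.

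For the last statement, note that $\lambda(m)=\Theta(\ln m/\sqrt d)$ and that the optimal error is nonincreasing in $m$. The condition $\varepsilon\ge C/\sqrt d$ keeps the relevant sample sizes within (1). ■

The construction of Lemma 11 uses $u$. We finish by showing that the greedy algorithm does nearly as well without it.

To build a disjunction, **BuildSCM** repeatedly adds a feature of largest *usefulness*. This is the number of newly covered positive examples minus $p$ times the number of newly covered negative ones. It stops when every positive example is covered or when $s$ features have been added. We allow all radii and arbitrary tie-breaking. The centers may come from both classes or from the positive class only.

**Theorem 13** *Assume (1), and suppose that $L=\ln m/\sqrt d$ exceeds a sufficiently large absolute constant. With penalty $p=L$ and stopping point $s=\lceil m^{1/4}\rceil$, the disjunction $f$ returned by* **BuildSCM** *satisfies*

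$$\mathbb E\,\mathrm{er}(f)\le\frac{C\ln L}{L}.$$

**Proof** Let $k=\lfloor m^{1/8}\rfloor$. Then $\lambda(k)\ge L/3$ and $p\le\ln m\le k$. Take $B_1,\dots,B_k$ from Lemma 11, and let $\hat P$ be the empirical distribution.

A ball of radius zero around an uncovered positive example has positive usefulness. Hence every selected feature has positive usefulness, and at most $m/p$ negative examples are covered in total.

Suppose that some positive examples remain uncovered at the end. Then the algorithm made $s$ steps, whose usefulness values sum to at most $m$. At one of these steps, every feature had usefulness at most $m/s$. At that step, each $B_i$ contained at most $m/s+pm\hat P(t\le0,\,x\in B_i)$ uncovered positive examples. Later steps only reduce the number uncovered. In all cases, the training error is therefore at most

$$\frac1p+\hat P\Big(t>0,\ x\notin\bigcup_iB_i\Big)+p\sum_i\hat P(t\le0,\ x\in B_i)+\frac ks.\tag{11}$$

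Consider the sets obtained by intersecting one label class with a union of at most $j$ spherical caps, or with the complement of such a union. Their growth function is at most $m^{Cjd}$. By the Vapnik–Chervonenkis inequality (Vapnik, 1998), the expected supremum $D_j$ of $|P-\hat P|$ over these sets is at most $C\sqrt{jd\ln m/m}$. Combining this with (11) and Lemma 11 gives

$$\mathbb E\,\mathrm{er}(f)\le\frac1p+\frac{C(1+\ln p)}L+\frac ks+2D_s+D_k+pkD_1.$$

Since $d\le\ln^2m$ and $p\le\ln m$, the last four terms are $O(m^{-1/8})=O(1/L)$. ■

## 7. Conclusion and Outlook

On the uniform hemisphere, and within the range (1), the best SCM with Euclidean balls has expected error of order $\min\{1,\sqrt d/\ln m\}$. The original greedy algorithm is within a factor $O(\ln L)$ of this optimum when $L=\ln m/\sqrt d$ is large, so there is little to gain from better training. Sparsity is more expensive still. By Theorem 8, error below $1/4$ with polynomially many centers requires $\exp(\Omega(d/\ln d))$ examples.

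The three proposed extensions behave differently on this task. Decision lists of balls improve the optimal expected error by at most a constant factor. Conjunctions and disjunctions of half-spaces built from triples in the input space still need $\exp(\Omega(\sqrt d))$ examples. Linear threshold functions of balls reduce the sample size to $O(d)$.

We have not optimized the constants, and we do not know whether the factor $\ln L$ in Theorem 13 is necessary. Our results do not cover the $L_1$ and $L_\infty$ metrics or metrics learned from the labels. They also leave open decision trees of balls and decision lists of data-dependent half-spaces. For the latter, one would need a version of Lemma 5 without the separation condition, since normal vectors that share a training example are strongly correlated.

## References

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.

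A. Belloni, E. X. Fang, and S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348, 2024.

V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162:47–70, 2015.

A. De, S. Nadimpalli, and R. A. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575, 2023.

M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

L.-A. Gottlieb, T. Sharabi, and R. Weiss. Weighted distance nearest neighbor condensing. arXiv:2310.15951, 2023.

S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss. Universal Bayes consistency in metric spaces. *Annals of Statistics*, 49:2129–2150, 2021.

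P. E. Hart. The condensed nearest neighbor rule. *IEEE Transactions on Information Theory*, 14:515–516, 1968.

Z. Hussain, F. Laviolette, M. Marchand, J. Shawe-Taylor, S. C. Brubaker, and M. D. Mullin. Revised loss bounds for the set covering machine and sample-compression loss bounds for imbalanced data. *Journal of Machine Learning Research*, 8:2533–2549, 2007.

A. R. Klivans, R. O'Donnell, and R. A. Servedio. Learning geometric concepts via Gaussian surface area. In *Proceedings of FOCS*, 2008.

M. Marchand, M. Shah, J. Shawe-Taylor, and M. Sokolova. The set covering machine with data-dependent half-spaces. In *Proceedings of ICML*, 2003.

M. Marchand and J. Shawe-Taylor. The set covering machine. *Journal of Machine Learning Research*, 3:723–746, 2002.

M. Marchand and M. Sokolova. Learning with decision lists of data-dependent features. *Journal of Machine Learning Research*, 6:427–451, 2005.

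F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 2003.

R. O'Donnell and K. Wimmer. Approximation by DNF: examples and counterexamples. In *Proceedings of ICALP*, 2007.

M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16:243–258, 1996.

V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
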